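\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{exam}{Example}
\newenvironment{dem}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Mar}{M_{\mathrm{ar}}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\bd}{bd}

\begin{document}
\title{Relaxed minimax theorems under local concavity\\ and for arbitrary means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a compact convex set, $B$ a convex set, and $f:A\times B\to\Rb$ upper
semicontinuous and quasi-concave in its first variable. We prove that
$\inf_{y\in B}\sup_{x\in D}f(x,y)\le\max_{x\in A}\inf_{y\in B}f(x,y)$ for a closed set
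$D\subset A$ if $f(x,\cdot)$ is lower semicontinuous and quasi-convex for $x\in D$,
$f(x,\cdot)$ is $M$-convex for $x$ on the boundary of $D$, and $f(\cdot,y)$ is
$M$-concave on the segments avoiding the interior of $D$. Here $M$ is any nondecreasing
mean. This is a case of a covering theorem which contains both Sion's theorem and the
extended real-valued theorem of Ghitri and Hantoute. We also give a version without
lower semicontinuity, and a converse: for notions of concavity and convexity defined
along segments, the existence of a common mean is necessary as well as sufficient.
\end{abstract}

\section{Introduction}

Let $A$ be a compact convex subset of a topological vector space, $B$ a convex subset of
a linear space, and $f:A\times B\to\Rb$ a function whose sections $f(\cdot,y)$ are upper
semicontinuous (usc). We study the sets $D\subset A$ for which
\begin{equation}\label{main}
\inf_{y\in B}\sup_{x\in D}f(x,y)\le\max_{x\in A}\inf_{y\in B}f(x,y).
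\end{equation}
For $D=A$ this is the minimax equality. It holds for finite concave-convex functions
(\cite{Fa53}) and, by Sion's theorem (\cite{Si58}), when all the $f(\cdot,y)$ are
quasi-concave and all the $f(x,\cdot)$ are quasi-convex and lower semicontinuous (lsc).
Ghitri and Hantoute \cite{GH23} allowed some of the sections $f(x,\cdot)$ to be
non-convex. Working in locally convex spaces and assuming every $f(\cdot,y)$ concave,
they proved (\ref{main}) for
\[
D=A_0:=\{x\in A: f(x,\cdot)\text{ is proper, convex and lsc}\},
\]
and also for $D=\{x\in A:f(x,\cdot)\text{ is convex}\}$ when $f$ is finite. In these
statements concavity cannot simply be replaced by quasi-concavity (Example \ref{exbd}).
This leaves two questions.

(1) Where are concavity and convexity really needed? Is there one theorem which gives
Sion's result when $D=A$ and the result of \cite{GH23} when $f$ is concave in $x$?

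(2) Exactly which notions of concavity and convexity can take the place of the usual ones?

Our answers use \emph{means}, that is, maps $M:\Rb^2\to\Rb$ which are nondecreasing in
each variable and satisfy $M(u,u)=u$. No continuity, strictness or symmetry is required.
A function $h$ is \emph{$M$-concave on a set $W$} if
\begin{equation}\label{defM}
h\Big(\frac{z+z'}2\Big)\ge M(h(z),h(z'))\quad\text{whenever }[z,z']\subset W,
\end{equation}
and \emph{$M$-convex} if the opposite inequality holds. Boundaries are taken relative to $A$.

\begin{description}
\item[Theorem (see Theorem \ref{T1})] Let each $f(\cdot,y)$ be usc and quasi-concave, and
let $D\subset A$. Then (\ref{main}) holds if $A$ is covered by closed sets $W$, each with
a mean $M_W$, such that every $f(\cdot,y)$ is $M_W$-concave on $W$, and $f(x,\cdot)$ is
lsc and $M_W$-convex for $x\in(D\cap W)\cup\bd W$.

\item[Theorem (see Theorem \ref{T2})] For the cover $\{A\}$ and a class of continuous
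means including the arithmetic one, lower semicontinuity can be dropped for the sections
$f(x,\cdot)$ that do not take the value $-\infty$.

\item[Theorem (see Theorem \ref{T3})] Consider a notion of concavity and a notion of
convexity, defined by classes of continuous quasi-concave and quasi-convex functions on
segments. The relaxed inequality is valid for this pair if and only if the two notions
imply $M$-concavity and $M$-convexity, respectively, for one mean $M$.
\end{description}

In the first theorem, the cover by singletons with $M=\max$ gives Sion's theorem, and the
cover $\{A\}$ with the arithmetic mean gives the theorem of \cite{GH23} on $A_0$. The
second theorem contains both theorems of \cite{GH23}. Intermediate covers give new
statements even for ordinary convexity, as in the following simple case (see Corollary
\ref{Cclosed}).

\medskip
\textbf{Example:} Let $A=[-3,3]$, $B=[-1,1]$ and
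\[
f(x,y):=\begin{cases}
xy+\frac12(1-x^2)|y|(1-|y|),&|x|\le1,\\
\operatorname{sgn}(x)\,\big(y+\max\{|x|-2,0\}\,y^3\big),&|x|\ge1.
\end{cases}
\]
Sion's theorem does not apply, since $f(0,\cdot)$ is not quasi-convex. The theorems of
\cite{GH23} do not apply either, even after a strictly increasing change of the values,
since $f(\cdot,1)$ is constant on $[1,2]$ and larger at $3$. However, each $f(\cdot,y)$
is monotone on $A$ and concave on $[-1,1]$, while $f(x,\cdot)$ is monotone for $|x|\ge1$
and linear for $|x|=1$. So (\ref{main}) holds with $D=\{x\in A:|x|\ge1\}$. By
monotonicity in $x$, this is the minimax equality.
\medskip

The main step of the proofs is Lemma \ref{scale}. It constructs, on a finite set of
values, one numerical scale in which $M$-concave and $M$-convex functions satisfy linear
inequalities. The search for such a scale is inspired by the concavification of utility
functions (\cite{De76,Ka06}), and obtaining it from inequalities along cycles is a device
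familiar from \cite{Af67}. The topological step, Lemma \ref{coin}, is the classical
Fan--Browder coincidence argument (\cite{Br68}).

Besides \cite{GH23} and \cite{Si58}, the closest earlier results are the two-function
inequality of Simons \cite[Theorem 26]{Si95} and its recent extension by Bachir
\cite{Ba26}. They rely on weighted arithmetic means. They need no linear structure, and
\cite{Ba26} also weakens compactness; we do not pursue these two directions. Nonlinear
means were used by Irle \cite{Ir85} for the minimax equality, with conditions on all the
sections. There the two means may be unrelated, which is impossible for (\ref{main}) by
Theorem \ref{T3}. Nonlinear two-function theorems under mixed or connectedness conditions
can be found in \cite{CL01,FJ99,Ki98}. See also \cite{La16} for hypotheses on special
dense sets, and \cite{Ri18} for non-convex results in which one variable is real. We know
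of no earlier answer to questions (1) and (2).

Section \ref{S2} fixes the notation and collects two elementary lemmas. Section \ref{S3}
proves the finite inequality on which the minimax theorems rest. The three theorems
above are proved in Sections \ref{S4}, \ref{S5} and \ref{S6}.

\section{Preliminaries}\label{S2}

In all that follows, $A$ is a nonempty compact convex subset of a real Hausdorff
topological vector space, and $B$ is a nonempty convex subset of a real linear space. We
write $\Rb:=[-\infty,+\infty]$, $\sup\emptyset:=-\infty$ and $\inf\emptyset:=+\infty$.
For $W\subset A$, the sets $\operatorname{int}W$ and $\bd W$ are its interior and
boundary relative to $A$. The convex hull is denoted by $\co$, and $\Delta_n$ is the unit
simplex of $\R^n$, with vertices $e_1,\dots,e_n$. A function on $B$ is called lsc if its
restriction to every polytope in $B$ is lsc. This is implied by lower semicontinuity in
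any vector topology. If all the $f(\cdot,y)$ are usc, then so is their infimum, and the
maximum in (\ref{main}) is attained.

Every mean lies between the means $\min$ and $\max$. We denote by $\Mar$ the arithmetic
mean, with the convention that $\Mar(u,v)=-\infty$ if $u$ or $v$ is $-\infty$. Concave
functions (those with convex hypograph) are $\Mar$-concave. Convex functions that do not
take the value $-\infty$ are $\Mar$-convex.

Given a mean $M$, let $\cK(M)$ be the set of usc $M$-concave functions $[0,1]\to\Rb$, and
$\cV(M)$ the set of lsc $M$-convex ones. Both contain the constants and are stable under
the substitutions
\begin{equation}\label{subst}
h\mapsto h_{a,b},\qquad h_{a,b}(t):=h((1-t)a+tb),\quad a,b\in[0,1].
\end{equation}
Since $M$ is nondecreasing, the minimum of two $M$-concave functions is $M$-concave, and
the maximum of two $M$-convex functions is $M$-convex.

\begin{lem}\label{comp}
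Let $K\in\cK(M)$ and $V\in\cV(M)$. If $V(a)\le K(a')$ and $V(b)\le K(b')$, then
$V_{a,b}\le K_{a',b'}$ on $[0,1]$. In particular, $K$ is quasi-concave and $V$ is
quasi-convex.
\end{lem}

\begin{dem}
The set $\{V_{a,b}\le K_{a',b'}\}$ contains $0$ and $1$. It is closed by semicontinuity,
and stable under midpoints because $M$ is nondecreasing. Hence it is $[0,1]$. For the
last assertion, take one of the two functions constant.
\end{dem}

\begin{lem}\label{coin}
Let $D\subset A$, let $f:A\times B\to\Rb$ be usc in its first variable, and let
$g:D\times B\to\Rb$ be lsc in its second variable. Suppose that
\[
\max_{x\in A}\inf_{y\in B}f(x,y)<\alpha<\inf_{y\in B}\sup_{x\in D}g(x,y).
\]
Then there are $x_1,\dots,x_m\in D$, $y_1,\dots,y_n\in B$, $\bar x\in\co\{x_i\}$ and
$\bar y\in\co\{y_j\}$ such that $f(\bar x,y_j)<\alpha<g(x_i,\bar y)$ for all $i,j$.
\end{lem}

\begin{dem}
Choose finitely many $y_j$ such that the open sets $\{f(\cdot,y_j)<\alpha\}$ cover $A$,
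and put $Q:=\co\{y_j\}$. Choose finitely many $x_i\in D$ such that the sets
$\{g(x_i,\cdot)>\alpha\}$ cover $Q$, and put $P:=\co\{x_i\}$. Let $(q_j)$ on $P$ and
$(p_i)$ on $Q$ be continuous partitions of unity subordinate to these covers. By
Brouwer's theorem, the map $(x,y)\mapsto(\sum_ip_i(y)x_i,\sum_jq_j(x)y_j)$ has a fixed
point $(\bar x,\bar y)\in P\times Q$. Discard the indices with $p_i(\bar y)=0$ or
$q_j(\bar x)=0$.
\end{dem}

\section{A finite exchange inequality}\label{S3}

We fix a mean $M$ in this section. The first lemma turns the order information of Lemma
\ref{comp} into linear inequalities. The functions involved may have jumps and flat
pieces, so the scale obtained is only nondecreasing.

\begin{lem}\label{scale}
Let $S=\{w_0<\dots<w_L\}\subset\Rb$ with $L\ge1$. Let $\cV\subset\cV(M)$ consist of
functions with $V(0),V(1)\in S$, and assume that
\begin{equation}\label{cover}
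\text{for each }w\in S\setminus\{w_L\}\text{ there is }V\in\cV\text{ with }V(0)\le w<V(1).
\end{equation}
Then there is a nonconstant nondecreasing function $\varphi:S\to\R$ with the following
properties.

$(a)$ If $K\in\cK(M)$, $t\in[0,1]$ and $K(0),K(t),K(1)\in S$, then
\[
\varphi(K(t))\ge(1-t)\varphi(K(0))+t\varphi(K(1)).
\]

$(b)$ If $V\in\cV$, $s\in[0,1]$, $w\in S$ and $V(0)\le w<V(s)$, then
\[
\varphi(w)\le(1-s)\varphi(V(0))+s\varphi(V(1)),
\]
and the inequality is strict when $\varphi(V(0))<\varphi(V(1))$.
\end{lem}

\begin{dem}
For $K\in\cK(M)$ and $V\in\cV$ define
\begin{align*}
T_K(w)&:=\min\{t:K(t)\ge w\}\quad\text{for }w\le K(1),\\
R_V(w)&:=\max\{s:V(s)\le w\}\quad\text{for }w\ge V(0).
\end{align*}
The extrema are attained by semicontinuity, and both functions are nondecreasing. For
$1\le i\le L$ put
\begin{align*}
\kappa_i(K)&:=T_K(w_i)-T_K(w_{i-1})\quad\text{if }w_i\le K(1),\\
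\nu_i(V)&:=R_V(w_i)-R_V(w_{i-1})\quad\text{if }w_{i-1}\ge V(0).
\end{align*}
Thus $\kappa_i(K)$ is defined on an initial segment of indices, and $\nu_i(V)$ on a final
one. We omit $K$ and $V$ from the notation when they are fixed.

\emph{Step 1: comparison of increments.} If $V(0)\le u\le w\le v\le K(1)$, then
\begin{equation}\label{three}
(T(w)-T(u))(R(v)-R(w))\le(T(v)-T(w))(R(w)-R(u)).
\end{equation}
This is clear if $T(w)=T(u)$. Otherwise let $\theta_0:=(T(w)-T(u))/(T(v)-T(u))$. We have
$V(R(u))\le u\le K(T(u))$, and likewise at $v$. So for $0\le\theta<\theta_0$, Lemma
\ref{comp} gives
\[
V\big((1-\theta)R(u)+\theta R(v)\big)\le K\big((1-\theta)T(u)+\theta T(v)\big)<w.
\]
Hence $\theta(R(v)-R(u))\le R(w)-R(u)$. Letting $\theta\uparrow\theta_0$ and rearranging
yields (\ref{three}).

We deduce that, whenever the terms are defined,
\begin{equation}\label{ratio}
\kappa_i\nu_j\le\kappa_j\nu_i\quad\text{for }i<j.
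\end{equation}
Indeed, let $\kappa$ and $\nu$ be the increments of $T$ and $R$ between $w_i$ and
$w_{j-1}$. By (\ref{three}),
\[
\kappa_i\nu\le\kappa\nu_i,\qquad \kappa\nu_j\le\kappa_j\nu,\qquad
\kappa_i(\nu+\nu_j)\le(\kappa+\kappa_j)\nu_i.
\]
If $\kappa=0$, the third inequality gives (\ref{ratio}). If $\kappa>0$, the first two
give $\kappa\kappa_i\nu_j\le\kappa_i\kappa_j\nu\le\kappa\kappa_j\nu_i$.

\emph{Step 2: construction of $\varphi$.} We form a weighted directed multigraph on
$\{1,\dots,L\}$. For $i<j$ it has
\begin{itemize}
\item an arc $i\to j$ of weight $\kappa_j(K)/\kappa_i(K)$ for each $K\in\cK(M)$ such that
$\kappa_j(K)$ is defined and $\kappa_i(K)>0$;
\item an arc $j\to i$ of weight $\nu_i(V)/\nu_j(V)$ for each $V\in\cV$ such that
$\nu_i(V)$ is defined and $\nu_j(V)>0$.
\end{itemize}
Weights may be zero. The weight of a walk is the product of the weights of its arcs, and
the empty walk has weight $1$.

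We show by induction on the length that every closed walk has weight at least $1$. Let
$k$ be the largest vertex of a nonempty closed walk. Take cyclically consecutive arcs
$i\to k\to j$ of the walk, coming from $K$ and $V$. The product of their weights is
$\omega:=\kappa_k\nu_j/(\kappa_i\nu_k)$. If $i\le j$, then (\ref{ratio}) for the pair
$(j,k)$ gives $\omega\ge\kappa_j/\kappa_i$. If $i>j$, then (\ref{ratio}) for $(i,k)$
gives $0<\kappa_i\nu_k\le\kappa_k\nu_i$, so $\nu_i>0$ and $\omega\ge\nu_j/\nu_i$. In both
cases the two arcs can be replaced by a single arc $i\to j$, or deleted if $i=j$, without
increasing the weight. This completes the induction.

As there are finitely many vertices, some strongly connected component $C$ is entered by
no arc from outside. Fix $o\in C$. For $i\in C$ let $d_i$ be the infimum of the weights
of the walks from $o$ to $i$, and for $i\notin C$ let $d_i:=0$. Then $0\le d_i<+\infty$
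and $d_o=1$. Every arc $i\to j$ of weight $\omega$ satisfies $d_j\le\omega d_i$: this is
trivial if $j\notin C$, while if $j\in C$, then $i\in C$ and we can extend walks by this
arc. Therefore, for $i<j$,
\[
d_j\kappa_i(K)\le d_i\kappa_j(K)\quad\text{and}\quad d_i\nu_j(V)\le d_j\nu_i(V)
\]
whenever the terms are defined. (If there is no corresponding arc, the left-hand side is
zero.) Set $\varphi(w_k):=\sum_{1\le i\le k}d_i$, a nondecreasing and nonconstant
function. Given $u\le w\le v$ in $S$, summation over the pairs $(i,j)$ with
$u<w_i\le w<w_j\le v$ gives
\begin{align}
(\varphi(v)-\varphi(w))(T(w)-T(u))&\le(\varphi(w)-\varphi(u))(T(v)-T(w))
&&\text{if }v\le K(1),\label{phiK}\\
(\varphi(w)-\varphi(u))(R(v)-R(w))&\le(\varphi(v)-\varphi(w))(R(w)-R(u))
&&\text{if }V(0)\le u.\label{phiV}
\end{align}

\emph{Step 3: proof of $(b)$.} Put $u:=V(0)$ and $v:=V(1)$. Quasi-convexity gives $w<v$
and $R(w)<s$. Since $R(v)=1$ and $R(u)\ge0$, (\ref{phiV}) yields
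$\varphi(w)\le\varphi(u)+R(w)(\varphi(v)-\varphi(u))$. Both assertions follow.

\emph{Step 4: proof of $(a)$.} Replacing $(K,t)$ by $(K_{1,0},1-t)$ if necessary, assume
$u:=K(0)\le v:=K(1)$. Then $w:=K(t)\ge u$. The case $w\ge v$ is trivial, so let $w<v$. If
$t=T(w)$, then $(a)$ follows from (\ref{phiK}), because $T(u)=0$ and $T(v)\le1$.

Otherwise $t=(1-\theta)T(w)+\theta$ for some $\theta\in(0,1]$. By (\ref{cover}), choose
$V\in\cV$ with $V(0)\le w<V(1)$. Since $V(R(w))\le K(T(w))$ and $V(R(v))\le K(1)$, Lemma
\ref{comp} gives
\[
V\big((1-\theta)R(w)+\theta R(v)\big)\le K(t)=w.
\]
Hence $R(v)=R(w)<1=R(w_L)$. Now (\ref{phiV}) for the triple $(w,v,w_L)$ forces
$\varphi(w)=\varphi(v)$, and $(a)$ follows again.
\end{dem}

For $Z\subset W\subset A$, put $Z_0:=Z$, and let $Z_{k+1}$ be the union of the segments
contained in $W$ with both endpoints in $Z_k$. We write $\co_WZ:=\bigcup_kZ_k$. If $W$ is
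convex, this is $\co Z$. The next proposition is the exchange inequality.

\begin{prop}\label{exch}
Let $Z\subset W\subset A$, and let $F_1,\dots,F_n:W\to\Rb$ be usc and $M$-concave on $W$.
For each $z\in Z$, let $G_z:\Delta_n\to\Rb$ be lsc and $M$-convex, with
$G_z(e_j)\le F_j(z)$ for all $j$. Then
\[
\inf_{z\in Z}G_z(q)\le\max_{1\le j\le n}F_j(\bar x)\quad
\text{for all }q\in\Delta_n,\ \bar x\in\co_WZ.
\]
\end{prop}

\begin{dem}
Suppose that $\max_jF_j(\bar x)<\alpha<\inf_zG_z(q)$. Passing to a face of $\Delta_n$, we
may assume that all $q_j>0$. The point $\bar x$ is the root of a finite binary tree with
leaves in $Z$, in which every inner node has the form $(1-t)x'+tx''$, where $x',x''$ are
its children, $[x',x'']\subset W$ and $0<t<1$. We replace $Z$ by the finite set of
leaves. Multiplying the coefficients along each branch, and adding over the branches
ending at $z$, gives weights $p_z>0$ with sum $1$.

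Fix $z\in Z$. The set $\{G_z\le\alpha\}$ is compact, is convex by Lemma \ref{comp}, and
does not contain $q$. So some affine function $\ell$ is positive on it and has
$\ell(q)\le0$. The vertices of the polytope $\Delta_n\cap\{\ell\le0\}$ are vertices of
$\Delta_n$ or lie on its edges. Thus $q$ is a convex combination, with positive
coefficients, of points $(1-s)e_j+se_k$ at which $G_z>\alpha$, where $0<s<1$ and possibly
$j=k$. To each of them we attach the function $V(\tau):=G_z((1-\tau)e_j+\tau e_k)$,
orienting the edge so that $V(0)\le V(1)$.

Doing this for every $z$, we obtain finitely many $V_r\in\cV(M)$, $s_r\in(0,1)$ and
$\mu_r>0$, with $\sum_r\mu_r=1$ and $V_r(1)\ge V_r(s_r)>\alpha$, such that
\begin{equation}\label{balance}
\sum_{z,j}p_zq_j\varphi(G_z(e_j))
=\sum_r\mu_r\big[(1-s_r)\varphi(V_r(0))+s_r\varphi(V_r(1))\big]
\end{equation}
for every real function $\varphi$ defined on the values $G_z(e_j)$. Since all the weights
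are positive, $a:=\min_{z,j}G_z(e_j)$ equals $\min_rV_r(0)$. By quasi-concavity along the
segments of the tree, each $F_j$ is at least $a$ at every node. In particular $a<\alpha$,
so $\cV:=\{V_r:V_r(0)\le\alpha\}$ is nonempty. Put $b:=\max_{V\in\cV}V(1)>\alpha$, and
choose $V^-,V^+\in\cV$ with $V^-(0)=a$ and $V^+(1)=b$.

Let $S$ consist of $\alpha$, the values $\min\{G_z(e_j),b\}$, and the values of the
functions $\min\{F_j,b\}$ at the nodes. Then $\min S=a$ and $\max S=b$. Condition
(\ref{cover}) holds with $V^-$ for $w\le\alpha$, and with $V^+$ for $\alpha<w<b$. Take
$\varphi$ from Lemma \ref{scale}, and set $\varphi(w):=\varphi(b)$ for $w>b$. Applying
$(a)$ to $\min\{F_j,b\}$ on each segment of the tree, we get for every $j$
\[
\varphi(\alpha)\ge\varphi(F_j(\bar x))\ge\sum_zp_z\varphi(F_j(z))
\ge\sum_zp_z\varphi(G_z(e_j)).
\]
So the left-hand side of (\ref{balance}) is at most $\varphi(\alpha)$.

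Every bracket on the right-hand side is at least $\varphi(\alpha)$: by $(b)$ if
$V_r\in\cV$, and by monotonicity otherwise. Since $\varphi$ is not constant,
$\varphi(a)<\varphi(\alpha)$ or $\varphi(\alpha)<\varphi(b)$. Hence
$\varphi(V(0))<\varphi(V(1))$ for $V=V^-$ or $V=V^+$, and by $(b)$ the corresponding
bracket exceeds $\varphi(\alpha)$. This contradicts (\ref{balance}).
\end{dem}

\section{A covering minimax theorem}\label{S4}

To use Proposition \ref{exch} on sets $W$ that are not convex, we need one geometric fact.

\begin{lem}\label{hull}
Let $W\subset A$ be closed, $x_1,\dots,x_m\in A$, $P:=\co\{x_1,\dots,x_m\}$ and
\[
Z:=P\cap W\cap(\{x_1,\dots,x_m\}\cup\bd W).
\]
Then $P\cap W\subset\co_WZ$.
\end{lem}

\begin{dem}
We use induction on $m$, the case $m=1$ being clear. A point $x\in P\cap W$ lies on a
segment $[x',x_m]$ with $x'\in\co\{x_1,\dots,x_{m-1}\}$. The connected component of $x$
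in $W\cap[x',x_m]$ is a closed segment, possibly a single point. Each of its endpoints
equals $x'$, equals $x_m$, or belongs to $\bd W$. In the first case it is in $\co_WZ$ by
the induction hypothesis, and in the other two it is in $Z$. Hence $x\in\co_WZ$.
\end{dem}

We can now prove the main theorem.

\begin{theo}\label{T1}
Let $f:A\times B\to\Rb$ and $D\subset A$. Let $\mathcal W$ be a family of closed subsets
of $A$ covering $\co D$, and let $M_W$ be a mean for each $W\in\mathcal W$. Assume that:

$(i)$ Each $f(\cdot,y)$, $y\in B$, is usc and quasi-concave on $A$.

$(ii)$ Each $f(\cdot,y)$, $y\in B$, is $M_W$-concave on $W$ for every $W\in\mathcal W$.

$(iii)$ $f(x,\cdot)$ is lsc and $M_W$-convex for every $W\in\mathcal W$ and
$x\in(D\cap W)\cup\bd W$.

\noindent Then
\[
\inf_{y\in B}\sup_{x\in D}f(x,y)\le\max_{x\in A}\inf_{y\in B}f(x,y).
\]
\end{theo}

\begin{dem}
Suppose that the inequality fails, and take $\alpha$ strictly between its two sides. By
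$(iii)$, $f(x,\cdot)$ is lsc for all $x\in D$. Let $x_i,y_j,\bar x,\bar y$ be given by
Lemma \ref{coin}, with $g$ the restriction of $f$ to $D\times B$. Write
$\bar y=\sum_j\bar q_jy_j$ with $\bar q\in\Delta_n$, and $P:=\co\{x_i\}$. By $(i)$,
\[
f(z,\bar y)\ge\min_if(x_i,\bar y)>\alpha\quad\text{for all }z\in P.
\]
Choose $W\in\mathcal W$ containing $\bar x$, and let $Z$ be as in Lemma \ref{hull}. Then
$\bar x\in\co_WZ$, $Z\subset P$ and $Z\subset(D\cap W)\cup\bd W$. By $(i)$--$(iii)$,
Proposition \ref{exch} applies to the mean $M_W$ and the functions $F_j:=f(\cdot,y_j)$
and $G_z(q):=f(z,\sum_jq_jy_j)$. It gives the contradiction
\[
\alpha<\inf_{z\in Z}f(z,\bar y)\le\max_jf(\bar x,y_j)<\alpha.
\]
\end{dem}

If moreover $\sup_Df(\cdot,y)=\max_Af(\cdot,y)$ for all $y\in B$, the conclusion is the
minimax equality. The next corollary answers question (1): concavity is needed only
outside the interior of $D$, and convexity only on its boundary. For $D=A$ its last two
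hypotheses are void, and it is Sion's theorem.

\begin{cor}\label{Cclosed}
Let $D\subset A$ be closed and let $M$ be a mean. Then (\ref{main}) holds provided that:

$(i)$ Each $f(\cdot,y)$ is usc and quasi-concave.

$(ii)$ $f(x,\cdot)$ is lsc and quasi-convex for $x\in D$.

$(iii)$ Each $f(\cdot,y)$ is $M$-concave on $A\setminus\operatorname{int}D$.

$(iv)$ $f(x,\cdot)$ is $M$-convex for $x\in\bd D$.
\end{cor}

\begin{dem}
Cover $A$ by the singletons of $D$, with the mean $\max$, and by
$W:=A\setminus\operatorname{int}D$, with the mean $M$. Since $(D\cap W)\cup\bd W=\bd D$,
Theorem \ref{T1} applies.
\end{dem}

For the cover $\{A\}$ the result also holds for two functions.

\begin{cor}\label{Ctwo}
Let $M$ be a mean, and let each $f(\cdot,y)$ be usc and $M$-concave on $A$. Let
$D\subset A$, and let $g:D\times B\to\Rb$ satisfy $g\le f$, with each $g(x,\cdot)$ lsc
and $M$-convex. Then
\begin{equation}\label{two}
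\inf_{y\in B}\sup_{x\in D}g(x,y)\le\max_{x\in A}\inf_{y\in B}f(x,y).
\end{equation}
In particular, (\ref{main}) holds for
$D=A_M:=\{x\in A:f(x,\cdot)\text{ is lsc and }M\text{-convex}\}$.
\end{cor}

\begin{dem}
Otherwise the points given by Lemma \ref{coin} contradict Proposition \ref{exch}, applied
with $W=A$, $Z=\{x_i\}$, $F_j=f(\cdot,y_j)$ and $G_z(q)=g(z,\sum_jq_jy_j)$.
\end{dem}

Corollary \ref{Ctwo} applies to every $f$ that is usc and quasi-concave in $x$. The best
choice of $M$ is
\[
M_f(u,v):=\min\Big\{\max\{u,v\},\
\inf\big\{f(\tfrac{x+x'}2,y):f(x,y)\ge u,\ f(x',y)\ge v\big\}\Big\},
\]
where $x,x'\in A$ and $y\in B$. This is the largest mean $M$ for which all the
$f(\cdot,y)$ are $M$-concave. If they are concave, then $M_f\ge\Mar$, and so
$A_{M_f}\supset A_0$. The inclusion can be strict: for $f(x,y)=-e^{-xy}$ on $[-1,1]^2$ we
have $A_0=\{0\}$, whereas $M_f(u,v)\ge-\sqrt{uv}$ on the range of $f$ and $A_{M_f}=A$.

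The boundary points in Theorem \ref{T1}$(iii)$ cannot be omitted.

\begin{exam}\label{exbd}
On $[0,1]^2$ let $f(0,y)=y$, $f(\frac12,y)=\min\{y,1-y\}$ and $f(1,y)=1-y$, with
$f(\cdot,y)$ affine on $[0,\frac12]$ and on $[\frac12,1]$. Each $f(\cdot,y)$ is
continuous and monotone. Take $D=\{0,1\}$, and these two intervals with the mean $\Mar$.
The only hypothesis that fails is $(iii)$ at $x=\frac12$. The left-hand side of
(\ref{main}) is $\frac12$, and the right-hand side is $0$.
\end{exam}

\section{A minimax theorem without lower semicontinuity}\label{S5}

For regular means we can do without the lower semicontinuity in Corollary \ref{Ctwo}. With
$M=\Mar$, the following result contains both theorems of \cite{GH23}, and shows that lower
semicontinuity is superfluous in the first of them.

\begin{theo}\label{T2}
Let $f:A\times B\to\Rb$ and let $M$ be a mean. Assume that:

$(i)$ $M$ is continuous on $\R^2$, $M(u,v)<v$ for real $u<v$, and $M(u,+\infty)=+\infty$
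for real $u$.

$(ii)$ Each $f(\cdot,y)$, $y\in B$, is usc and $M$-concave on $A$.

\noindent Then (\ref{main}) holds for
\[
D=A_1:=\{x\in A:f(x,\cdot)\text{ is }M\text{-convex and does not take the value }-\infty\}.
\]
\end{theo}

\begin{dem}
We may assume that $A_1\ne\emptyset$ and that the right-hand side of (\ref{main}) is not
$+\infty$. Fix a real $\alpha$ larger than it. Let $A'\subset A$ be the closed convex
hull of $A_1$. Choose $y_1,\dots,y_n\in B$ such that the sets
$\{x\in A':f(x,y_j)<\alpha\}$ are nonempty and cover $A'$.

No $f(\cdot,y_j)$ takes the value $+\infty$. Indeed, suppose that $f(x_0,y_j)=+\infty$,
and let $x\in A_1$. By induction, $f(x+2^{-k}(x_0-x),y_j)=+\infty$ for all $k$, so
$f(x,y_j)=+\infty$ by upper semicontinuity. The closed convex set
$\{f(\cdot,y_j)=+\infty\}$ then contains $A'$, contrary to the choice of $y_j$. By
compactness, the $f(\cdot,y_j)$ therefore have a common real upper bound $\beta>\alpha$.

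For $x\in A_1$ and $q\in\Delta_n$ put
\[
m_x:=\min_jf(x,y_j)\in\R,\qquad
h_x(q):=\max\Big\{m_x,\,f\Big(x,\sum\nolimits_jq_jy_j\Big)\Big\}.
\]
The function $h_x$ is $M$-convex and $h_x(e_j)=f(x,y_j)$. Let $E$ be the set of points of
$\Delta_n$ with dyadic coordinates. These arise from the vertices by taking midpoints
repeatedly, so $m_x\le h_x\le\beta$ on $E$. The function
\[
\bar h_x(q):=\lim_{\varepsilon\downarrow0}\inf\{h_x(q'):q'\in E,\ |q'-q|<\varepsilon\}
\]
is lsc on $\Delta_n$, has values in $[m_x,\beta]$, and is $M$-convex because $M$ is
continuous. Define $\tilde f$ on $A'\times\Delta_n$ by $\tilde f(x,e_j):=f(x,y_j)$, and
$\tilde f(x,q):=\beta$ if $q$ is not a vertex. Corollary \ref{Ctwo}, applied to
$\tilde f$ and $g(x,q):=\bar h_x(q)$, gives $\bar q\in\Delta_n$ with
$\bar h_x(\bar q)\le\alpha$ for all $x\in A_1$.

It remains to return from $\bar h_x$ to $h_x$ at a point that does not depend on $x$. For
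real $u\le\beta$ let $\pi_0(u):=\beta$ and $\pi_{k+1}(u):=M(u,\pi_k(u))$. This sequence
decreases to some $v\ge u$ with $M(u,v)=v$, so $v=u$ by $(i)$. By induction, every
$M$-convex function $h$ satisfies
\begin{equation}\label{iter}
h(q')\le u,\ h(q'')\le\beta\ \Longrightarrow\ h\big(q'+2^{-k}(q''-q')\big)\le\pi_k(u).
\end{equation}
Fix $\gamma\in(\alpha,\beta)$ and $k$ with $\pi_k(\alpha)<\gamma$. In the simplex
$\bar q+2^{-k}(\Delta_n-\bar q)$, choose a point $q\in E$ with positive coordinates. By
(\ref{iter}), $\bar h_x(q)<\gamma$ for all $x\in A_1$. Given $x\in A_1$ and $l\ge1$, we
can therefore find $q'\in E$ with $h_x(q')<\gamma$, so close to $q$ that
$q'':=q'+2^l(q-q')$ lies in $\Delta_n$, and hence in $E$. Then (\ref{iter}) gives
$h_x(q)\le\pi_l(\gamma)$. Letting $l\to\infty$, we obtain
\[
\sup_{x\in A_1}f\Big(x,\sum\nolimits_jq_jy_j\Big)\le\gamma.
\]
As $\gamma$ can be taken arbitrarily close to $\alpha$, and $\alpha$ was arbitrary,
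(\ref{main}) follows.
\end{dem}

If $f<+\infty$, the last condition in $(i)$ is no restriction, since $M$ can be redefined
as $+\infty$ whenever one of its arguments is $+\infty$. On the other hand, the
exclusion of $-\infty$ in Theorem \ref{T2} is needed, and so is the lower semicontinuity
in Theorem \ref{T1}.

\begin{exam}
On $[0,1]^2$ let $f(x,0)=x$. For $y>0$ let $f(0,y)=+\infty$, and $f(x,y)=-\infty$ if
$x>0$. Every $f(\cdot,y)$ is concave and usc, and every $f(x,\cdot)$ is both convex and
$\Mar$-convex. Yet $\inf_y\sup_xf=1$ and $\max_x\inf_yf=0$.
\end{exam}

\section{A converse theorem}\label{S6}

We finish with question (2). A \emph{segment class} is a family $\mathcal H$ of functions
$[0,1]\to\Rb$ that is stable under the substitutions (\ref{subst}). A function $h$ on a
convex set is \emph{of class $\mathcal H$} if $t\mapsto h((1-t)z+tz')$ belongs to
$\mathcal H$ for all $z,z'$ in that set. Concavity, logarithmic concavity, power
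concavity and quasi-concavity are all defined in this way, as are their convex
counterparts.

\begin{theo}\label{T3}
Let $\cK$ be a segment class of usc quasi-concave functions, and $\cV$ a segment class of
lsc quasi-convex functions. The following are equivalent:

$(i)$ There is a mean $M$ with $\cK\subset\cK(M)$ and $\cV\subset\cV(M)$.

$(ii)$ Inequality (\ref{two}) holds with $D=A$, for all $A$, $B$ and $g\le f$ such that
each $f(\cdot,y)$ is usc and of class $\cK$, and each $g(x,\cdot)$ is lsc and of class
$\cV$.

\noindent If the members of $\cK$ and $\cV$ are continuous, these are also equivalent to:

$(iii)$ Inequality (\ref{main}) holds with
$D=\{x\in A:f(x,\cdot)\text{ is lsc and of class }\cV\}$, for all $A$, $B$ and $f$ such
that each $f(\cdot,y)$ is usc and of class $\cK$.
\end{theo}

\begin{dem}
By Corollary \ref{Ctwo}, $(i)$ implies $(ii)$ and $(iii)$. Suppose that $(i)$ fails, and put
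\[
M(u,v):=\min\big\{\max\{u,v\},\ \inf\{K(\tfrac12):K\in\cK,\ K(0)\ge u,\ K(1)\ge v\}\big\}.
\]
By quasi-concavity $M$ is a mean, and by stability under (\ref{subst}) we have
$\cK\subset\cK(M)$. So, again using (\ref{subst}), some $V\in\cV$ has
$V(\frac12)>M(V(0),V(1))$. Since $V$ is quasi-convex, there is $K\in\cK$ with
$V(0)\le K(0)$, $V(1)\le K(1)$ and $K(\frac12)<V(\frac12)$. Reversing both functions if
necessary, we may assume that $K(0)\le K(1)$. Then
\begin{equation}\label{chain}
V(0)\le K(0)\le K(\tfrac12)<V(\tfrac12)\le V(1)\le K(1).
\end{equation}
By quasi-concavity and quasi-convexity, (\ref{chain}) implies that $K\le K(\frac12)$ on
$[0,\frac12]$ and $V\ge V(\frac12)$ on $[\frac12,1]$. Consequently, if functions $f,g$ on
$[0,1]^2$ satisfy
\begin{equation}\label{square}
f(x,0)=K(x),\quad f(x,1)=K(1-x),\quad g(0,y)=V(y),\quad g(1,y)=V(1-y),
\end{equation}
then
\[
\sup_x\inf_yf(x,y)\le K(\tfrac12)<V(\tfrac12)\le\inf_y\max\{g(0,y),g(1,y)\}.
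\]
Complete (\ref{square}) by setting $f(\cdot,y):=K(1)$ for $0<y<1$ and $g(x,\cdot):=V(0)$
for $0<x<1$. These constants are $K_{1,1}\in\cK$ and $V_{0,0}\in\cV$. Moreover $g\le f$,
by (\ref{chain}) and the bounds $K\ge K(0)$ and $V\le V(1)$. Thus $(ii)$ fails.

Now let $K$ and $V$ be continuous. Choose $t_1$ with $K(t_1)=V(1)$, and let $s_0$ be the
largest $s\le\frac12$ with $V(s)=K(0)$. Replace $K$ by $K_{0,t_1}$ and $V$ by
$V_{s_0,1}$. This does not increase $K(\frac12)$ or decrease $V(\frac12)$, so
(\ref{chain}) remains true. In addition we now have $V(0)=K(0)$, $V(1)=K(1)$ and
$K(0)\le V\le K(1)$. By the intermediate value theorem there is a map
$\sigma:[0,1]\to[0,1]$ with $K\circ\sigma=V$, $\sigma(0)=0$ and $\sigma(1)=1$. Put
\[
f(x,y):=K\big((1-x)\sigma(y)+x\sigma(1-y)\big).
\]
Every $f(\cdot,y)$ belongs to $\cK$, and (\ref{square}) holds with $g=f$. The set $D$ in
$(iii)$ contains $0$ and $1$, so $(iii)$ fails.
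\end{dem}

\end{document}
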